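# Exact ε-cutset thresholds in 2-layer noisy-or networks of arbitrary fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how strongly the roots of a 2-layer noisy-or network must favor the value 0 for iterative belief propagation (IBP) to work at every network size. Suppose each disease has at most $d$ positive findings and each positive finding has at most $k$ parents. Let $\epsilon$ bound the posterior odds of any single disease against no disease, and put $\epsilon_c=(d-1)^{d-1}/(d-2)^d$. Convergence of IBP under all schedules has the exact threshold $\epsilon_c/(k-1)$. Correctness has a second threshold, $\epsilon_c$, which does not depend on $k$. Below it IBP has a unique fixed point. If loops are also longer than a constant, this fixed point is accurate on average and Gibbs sampling mixes in polynomial time. Above $\epsilon_c$, uniqueness and accuracy fail and approximate inference is NP-hard. Between the two thresholds IBP can oscillate and correlations on the tree need not decay, yet inference is easy on every network with long loops.

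## 1 Introduction

This paper studies the ε-cutset effect in diagnostic networks. Pearl's belief propagation [14] is exact when the observed nodes form a loop-cutset. Bidyuk and Dechter [3] proposed that it stays convergent and nearly exact when the cutset nodes merely receive strong support for one value. They left open how strong that support must be.

In a 2-layer noisy-or network, the model behind QMR-DT [8, 10], the roots form a loop-cutset and usually have small priors. The experimental record is puzzling. IBP oscillates when the priors are small [13], and converges again when they are smaller still [3].

The standard sufficient conditions [9, 12, 17] show that a distant boundary has vanishing influence on the computation tree. They therefore say nothing once IBP oscillates. In particular, they leave open whether oscillation means that the fixed point is wrong, or that inference is hard.

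We show that it need not mean either. With $d,k,\epsilon,\epsilon_c$ as in the abstract, and for networks of any size:

1. If $\epsilon<\epsilon_c/(k-1)$, IBP converges under every schedule (section 4.1).
2. If $\epsilon<\epsilon_c$, then for any fan-in IBP has exactly one fixed point, and a damped iteration on the beliefs finds it (section 4.2).
3. If $\epsilon<\epsilon_c$ and loops are long, the average error of this fixed point is exponentially small in the loop size. Moreover, the posterior can be approximated to any precision in randomized polynomial time (section 5).
4. Both thresholds are exact, and the condition on loops is needed (section 6).

The third statement is the main result.

## 2 Background

DEFINITION **2.1 (2-layer noisy-or network)** *The roots $X_1,\dots,X_n\in\{0,1\}$ are independent and are called* diseases. *The leaves are called* findings. *Finding $a$ is negative with probability $z_a\prod_{i\in pa(a)}q_{ai}^{X_i}$, where $q_{ai}\in[0,1]$ and $z_a\in[0,1)$. Its* leak *is $1-z_a$.*

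Fix any evidence. Unobserved findings can be dropped. A negative finding only multiplies the prior odds of each parent $i$ by $q_{ai}$. An observed disease can be removed, after multiplying each $z_a$ by $q_{ai}$ if it is present. Let $w_i$ be the resulting odds, and delete diseases with $w_i=0$. The posterior is

$$\pi(x)\propto\prod_i w_i^{x_i}\prod_a\Big(1-z_a\prod_{i\in pa(a)}q_{ai}^{x_i}\Big).\tag{1}$$

From now on, "finding" means positive finding. Disease $i$ has $d_i\le d$ findings, where $d\ge3$. The *fan-in* $k\ge2$ bounds the number of parents of a finding.

DEFINITION **2.2 (ε-support)** *Put*

$$\bar r_{ai}=\frac{1-q_{ai}z_a}{1-z_a},\qquad \epsilon_i=w_i\prod_a\bar r_{ai}=\frac{\pi(\text{only } i \text{ is present})}{\pi(\text{no disease is present})}.$$

*The network has* ε-support *if $\epsilon_i\le\epsilon$ for all $i$.*

The function $(1-qy)/(1-y)$ is nondecreasing in $y$. Hence, given any values of the other diseases, the odds of $X_i=1$ lie in $[w_i,\epsilon_i]$. If all leaks are at least $\eta$, then $\epsilon_i\le w_i\eta^{-d}$. The critical value

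$$\epsilon_c=\frac{(d-1)^{d-1}}{(d-2)^d}$$

equals 4 for $d=3$, decreases with $d$, and is asymptotic to $e/d$.

DEFINITION **2.3 (girth, approximation)** *Two diseases are* neighbors, *written $i\sim j$, if they share a finding. Distances refer to this relation. The* girth *is the least number of diseases on a loop. An* FPRAS *is a randomized algorithm that achieves relative error $\delta$ with probability $3/4$, in time polynomial in the input size and $1/\delta$.*

## 3 Iterative Belief Propagation in Noisy-or Networks

Let $\mu_{ia}$ be the probability of $X_i=1$ in the causal message from $i$ to $a$. Let $r_{ai}$ be the likelihood ratio in the diagnostic message from $a$ to $i$. IBP iterates

$$t_{ia}=1-\mu_{ia}(1-q_{ai}),\qquad y_{ai}=z_a\prod_{j\ne i}t_{ja},\qquad r_{ai}=\frac{1-q_{ai}y_{ai}}{1-y_{ai}},\tag{2}$$

$$\frac{\mu_{ia}}{1-\mu_{ia}}=w_i\prod_{a'\neq a}r_{a'i}.\tag{3}$$

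The belief $BEL_i$ has odds $w_i\prod_a r_{ai}$. The *parallel* schedule starts from $r\equiv1$ and alternates between all updates (3) and all updates (2). Always $1\le r_{ai}\le\bar r_{ai}$. We write

$$s_{ai}=1-r_{ai}/\bar r_{ai}$$

for the fraction of the support from $a$ that other diseases explain away.

Fixed points can also be described through beliefs alone. Let $b_a$ be the distribution on $pa(a)$ proportional to the factor of $a$ in (1) times the incoming causal messages. The factor is positive. So the map from $(\operatorname{logit}\mu_{ia})_i$ to the marginals of $b_a$ is a diffeomorphism onto the open cube, with derivative $\operatorname{Cov}(b_a)$.

Thus any $m\in(0,1)^n$ determines messages $\mu_{ia}(m)$ for which every $b_a$ has marginals $m$, and (2) then gives $r_{ai}(m)$. They satisfy $\operatorname{logit}m_i=\operatorname{logit}\mu_{ia}+\log r_{ai}$. Define

$$h_i(m)=\operatorname{logit}m_i-\sum_a\log r_{ai}(m)=\sum_a\operatorname{logit}\mu_{ia}(m)-(d_i-1)\operatorname{logit}m_i.\tag{4}$$

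By (3), fixed points of IBP correspond one to one to solutions of $h(m)=\log w$, with $BEL=m$. Writing $V_i=m_i(1-m_i)$, the derivative of $h$ is

$$H(m)=\sum_a\operatorname{Cov}(b_a)^{-1}-\operatorname{diag}\big((d_i-1)/V_i\big).\tag{5}$$

This matrix is symmetric, so $h-\log w$ is the gradient of a function $F$, the Bethe free energy.

## 4 IBP and ε-support

Both thresholds come from the function

$$\Lambda(\theta)=\frac{d^d\,\theta^2}{(d-1)^{d-1}(1-\theta^2)^d},$$

which increases from 0 to $\epsilon_c$ as $\theta$ runs from 0 to $1/(d-1)$.

### 4.1 Convergence

THEOREM **4.1 (Convergence threshold)** *If a network has fan-in at most $k$ and ε-support with $(k-1)\epsilon<\epsilon_c$, then IBP converges under every schedule that updates each message infinitely often.* □

The proof is in appendix 1. The factor $k-1$ appears because all competing parents of a finding may move in the same direction at once.

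### 4.2 Fixed points

Such a common movement is resisted by explaining away. The correction can overshoot, which produces oscillation. It does not produce a second fixed point, and so the fan-in is absent from the next lemma.

LEMMA **4.1 (Stability at any fan-in)** *Let $0<\theta<1/(d-1)$ and $\gamma=1-d\theta/(1+\theta)>0$. If $e^{h_i(m)}\prod_a\bar r_{ai}\le\Lambda(\theta)$ for all $i$, then $H(m)\succeq\gamma\operatorname{diag}(1/V_i)$.* □

THEOREM **4.2 (Unique fixed point)** *If a network has ε-support with $\epsilon<\epsilon_c$, then IBP has exactly one fixed point. For all sufficiently small $\alpha>0$, the iteration*

$$\operatorname{logit}m_i\leftarrow(1-\alpha)\operatorname{logit}m_i+\alpha\Big(\log w_i+\sum_a\log r_{ai}(m)\Big),\tag{6}$$

*started at odds $w$, converges to it.* □

Nothing is assumed here about fan-in, loops, link strengths or the size of the leaks. Both statements are proved in appendix 2.

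## 5 Networks with Long Loops

THEOREM **5.1 (ε-cutset theorem)** *Fix $d\ge3$, $k\ge2$, $\eta>0$ and $\epsilon<\epsilon_c$. There are constants $g_0,K,c>0$ such that the following holds for every network with these degree bounds, ε-support, leaks at least $\eta$, and girth $g\ge g_0$.*

*(a) The fixed point of IBP satisfies*

$$\sum_i\big|BEL_i-\pi(X_i=1)\big|\le Ke^{-cg}\sum_i\pi(X_i=1).$$

*(b) The Gibbs sampler that resamples a uniformly chosen disease has spectral gap at least $1/(Kn)$.*

*(c) The probability of the evidence and all posterior marginals of diseases have an FPRAS.* □

The constants do not depend on the size of the network. The error in (a) is relative to the expected number of diseases present, so the bound remains informative when all diseases are rare.

The proof, in appendix 3, cannot use decay of correlations on the tree, because section 6 shows that this decay fails. It uses a self-improving bound instead. Suppose the Gibbs sampler has some spectral gap of order $1/n$, however poor the constant. With long loops, the true marginals then nearly solve the IBP equations. Lemma 4.1 turns this into a covariance bound that does not depend on the assumed constant. That bound yields a good spectral gap, and the argument closes as the priors are raised continuously from very small values.

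## 6 Networks beyond the Thresholds

THEOREM **6.1 (Sharpness)** *Fix $d\ge3$. In each case there is a leak $\eta>0$ for which the statement holds among networks with ε-support.*

*(a) If $(k-1)\epsilon>\epsilon_c$, there are networks of fan-in $k$ and arbitrarily large girth on which parallel IBP does not converge. On the corresponding infinite tree, the influence of the boundary does not vanish.*

*(b) If $\epsilon>\epsilon_c$, there are networks of fan-in 2 and arbitrarily large girth with several fixed points. One of them has average error at least a positive constant independent of the girth.*

*(c) If $\epsilon>\epsilon_c$, then for every $g$ the probability of the evidence has no FPRAS on networks of fan-in 2 and girth at least $g$, unless NP = RP.*

*(d) If short loops are allowed, then for every $\epsilon>0$ there is a fan-in $k$ at which there is no FPRAS, unless NP = RP.* □

Parts (c) and (d) rest on the hardness theorem of Sly and Sun [15]. The details are in appendix 4.

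For example, take $d=3$ and $k=101$. Parallel IBP can oscillate once $\epsilon>0.04$. With long loops, its fixed point stays accurate and inference stays polynomial for all $\epsilon<4$.

## 7 Related work and conclusions

Exact inference by Quickscore [8] is exponential in the number of positive findings. The variational method of [10] gives bounds, but no approximation scheme.

The closest threshold result is due to Song, Yin and Zhao [16]. It concerns hypergraph matchings, which arise from (1) when links are deterministic and the leak tends to 0 with each $\epsilon_i$ fixed. Extending Weitz [19], they give an approximation scheme below $\epsilon_c/(k-1)$ and hardness above twice that value, with short loops allowed. They also show that finite gadgets cannot realize the non-uniqueness seen on the tree. Theorem 4.1 carries their tree threshold over to noisy links and leaks, using a change of variable from [11]. Theorem 5.1 shows that with long loops the computational threshold is $k-1$ times larger.

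The closest algorithmic result is the criterion of Chen, Chen, Chen, Yin and Zhang [5, Theorem 1.9], which also exploits the sign of repulsive interactions. If no two diseases share two findings, their dependency matrix for (1) is at most $dI$, which gives rapid mixing for $\epsilon<1/(d-1)$. That needs much less girth than theorem 5.1, but misses the threshold by a factor of 8 at $d=3$ and of about $e$ for large $d$. For matchings in graphs of large girth, [6] bounds correlations through an approximate inverse of the influence matrix. The matrix $H$ plays a similar role here.

Several tools are borrowed. Counting fixed points by the sign of the Bethe Hessian is due to Watanabe and Fukumizu [18]. Iteration (6) is a form of the belief optimization of Welling and Teh [20]. Appendix 3 quotes the detectability lemma [1] and a variance bound for field dynamics [5, 7]. It also uses the ideas that a spectral gap limits the influence of a typical boundary [2], and that a matrix can be tested on nearly flat vectors [4].

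There are two new ingredients. The first is lemma 4.1, which reaches the exact threshold at any fan-in. The second is lemma 10.3, which transfers stability of IBP to the true posterior without correlation decay.

The results have limits. The girth $g_0$ is large and depends on $k$, $\eta$ and $\epsilon$. Accuracy is proved in total over the diseases, not at each disease. Priors near 1 are not treated. We also do not know whether an undamped sequential schedule converges throughout the range between the two thresholds.

## 8 Appendix 1

LEMMA **8.1** *If $0\le s\le1$ and $0\le R\le\Lambda(\theta)(1-s)^{d-1}$, then $sR/(1+R)\le\theta^2$.*

Proof. The claim is equivalent to $R(s-\theta^2)\le\theta^2$. The maximum of $(1-s)^{d-1}(s-\theta^2)$ on $[0,1]$ is $(1-\theta^2)^d(d-1)^{d-1}/d^d=\theta^2/\Lambda(\theta)$. □

We record two facts about a single finding, omitting the index $a$. Let $R_i=\bar r_i\mu_i/(1-\mu_i)$. Direct calculation gives

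$$s_i=\frac{(1-q_i)(z-y_i)}{(1-q_iz)(1-y_i)},\qquad\frac{R_i}{1+R_i}=\frac{\mu_i(1-q_iz)}{1-zt_i}.\tag{7}$$

For independent events of probabilities $1-t_j$, the chance that exactly one occurs is at most the chance that some event occurs. Therefore

$$\sum_{j\ne i}\frac{y_i(1-t_j)}{t_j}\le z-y_i.\tag{8}$$

Proof. [theorem 4.1]

Differentiating (2) gives, for $j\ne i$,

$$c_j:=\Big|\frac{\partial\log r_i}{\partial\log R_j}\Big|=\frac{1-q_i}{1-q_iy_i}\cdot\frac{y_i(1-t_j)}{t_j}\cdot\frac{1-\mu_j}{1-y_i}.$$

By (7), (8) and $y_i\le z$, the sum $\sum_jc_j$ is at most $s_i$, and also at most $(z-y_i)/(1-y_i)$. Moreover $c_j\le(1-t_j)/(1-y_i)$ and $R_j\ge(1-t_j)/(1-z)$, so $c_j/R_j\le(1-z)/(1-y_i)$.

Put $\omega(R)=(k-1)R/(1+(k-1)R)$. There are at most $k-1$ indices $j$, so

$$\sum_j\frac{c_j}{\omega(R_j)}\le\frac{z-y_i}{1-y_i}+\frac{1-z}{1-y_i}=1.$$

By Cauchy–Schwarz, $\sum_jc_j/\sqrt{\omega(R_j)}\le\sqrt{s_i}$.

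Update (3) reads $R_{ia}=\epsilon_i\prod_{a'\ne a}(1-s_{a'i})$. Use the coordinate $2\operatorname{arcsinh}\sqrt{(k-1)R}$, whose differential is $\sqrt{\omega(R)}\,d\log R$. Pad the numbers $s_{a'i}$, $a'\ne a$, with zeros until there are $d-1$ of them, and let $\bar s$ be their mean. The row of the Jacobian for $R_{ia}$ has absolute sum at most

$$\sqrt{\omega(R_{ia})}\sum_{a'\ne a}\sqrt{s_{a'i}}\le(d-1)\sqrt{\omega(R_{ia})\,\bar s}.$$

Choose $\theta<1/(d-1)$ with $\Lambda(\theta)=(k-1)\epsilon$. The AM–GM inequality gives $(k-1)R_{ia}\le\Lambda(\theta)(1-\bar s)^{d-1}$. By lemma 8.1 the row sum is at most $(d-1)\theta<1$. The update is thus a contraction in the maximum norm, and it converges under every schedule that updates each message infinitely often. □

## 9 Appendix 2

Write $B_i=m_i/(1-m_i)$ and $G(B,s)=Bs/(B+1-s)$. Note that $G(B,s)=sR/(1+R)$ for $R=B/(1-s)$. In the next two lemmas we fix one finding $a$, and $C$ is the correlation matrix of $b_a$.

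LEMMA **9.1** *There are numbers $\nu_i\in[0,B_i]$ such that*

$$C_{ij}=-\frac{\nu_i\nu_j}{\sqrt{B_iB_j}}\quad(i\ne j),\qquad\nu_i\sum_{j\ne i}\nu_j\le G(B_i,s_i).$$

Proof. Let $y=z\prod_it_i$ and $\mu_i'=\mu_iq_i/t_i\le\mu_i$. Then $b_a=(P-yP')/(1-y)$, where $P$ and $P'$ are the product distributions with means $\mu$ and $\mu'$. So for $i\ne j$,

$$\operatorname{Cov}(X_i,X_j)=-e_ie_j,\qquad e_i=\frac{\sqrt y\,(\mu_i-\mu_i')}{1-y}.$$

Since $m_i=(\mu_i-y\mu_i')/(1-y)$, we have $e_i^2=(m_i-\mu_i)(m_i-\mu_i')\le m_i^2$. Put $\nu_i=e_i/(1-m_i)$. This gives $\nu_i\le B_i$ and the formula for $C_{ij}$.

Next, $\mu_i-\mu_i'=(1-t_i)(1-\mu_i)/t_i$ and $1-m_i=(1-\mu_i)(1-y_i)/(1-y)$. Hence

$$\nu_i\nu_j=\frac{1-t_i}{(1-y_i)(1-y_j)}\cdot\frac{y_i(1-t_j)}{t_j}.$$

For $j\ne i$ we have $y_j\le zt_i$. Using (8) and then (7),

$$\nu_i\sum_{j\ne i}\nu_j\le\frac{(1-t_i)(z-y_i)}{(1-y_i)(1-zt_i)}=\frac{s_iR_i}{1+R_i}.$$

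The right side is $G(B_i,s_i)$, because $B_i=R_i(1-s_i)$. □

Call disease $i$ *light* if $B_i\le\theta$, and *heavy* otherwise. Define

$$\kappa_{ai}=\theta\ \ \text{ if $i$ is light},\qquad\kappa_{ai}=G(B_i,s_{ai})/\theta\ \ \text{ if $i$ is heavy}.$$

LEMMA **9.2** $C\preceq I+\operatorname{diag}(\kappa_i)$.

Proof. Indices with $\nu_i=0$ can be ignored. Put $\ell_i=\kappa_iB_i/\nu_i^2$. After rescaling coordinate $i$ by $\nu_i/\sqrt{B_i}$, the claim is that for all real $x$,

$$\Big(\sum_ix_i\Big)^2+\sum_i(\ell_i-1)x_i^2\ge0.\tag{9}$$

Let $\nu_1$ be the largest $\nu_i$, and put $\zeta=\min(\nu_1,\theta)$. By lemma 9.1:

- A light $j$ has $\ell_j\ge\theta/\nu_j\ge1$.
- A heavy $j\ne1$ has $\ell_j\ge B_j\nu_1/(\theta\nu_j)\ge\nu_1/\nu_j\ge1$.

So $\ell_j\ge\max(1,\zeta/\nu_j)$ for all $j\ne1$, and (9) holds if $\ell_1\ge1$.

Suppose $\ell_1<1$. Then disease 1 is heavy, so $B_1\ge\max(\nu_1,\theta)$, and

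$$\ell_1\ge\frac{B_1}{\theta\nu_1}\sum_{j\ne1}\nu_j\ge\sum_{j\ne1}\frac{\nu_j}{\zeta}\ge\sum_{j\ne1}\frac1{\ell_j}.$$

It follows that $1+\sum_{j\ne1}1/(\ell_j-1)\le1/(1-\ell_1)$. Applying Cauchy–Schwarz to $x_1=\sum_ix_i-\sum_{j\ne1}x_j$ now gives

$$(1-\ell_1)x_1^2\le\Big(\sum_ix_i\Big)^2+\sum_{j\ne1}(\ell_j-1)x_j^2,$$

which is (9). □

Proof. [lemma 4.1]

Invert the inequality of lemma 9.2 and substitute it into (5):

$$H\succeq\operatorname{diag}\Big(\frac1{V_i}\Big(1-\sum_a\frac{\kappa_{ai}}{1+\kappa_{ai}}\Big)\Big).$$

It remains to bound the inner sum by $d\theta/(1+\theta)$. This is immediate for a light disease. For a heavy disease with odds $B$, each term is

$$\frac{G(B,s)}{\theta+G(B,s)}=\frac{Bs}{\theta(1+B)+(B-\theta)s}.$$

This vanishes at $s=0$, and it is concave in $s$ because $B>\theta$. Pad the $s_{ai}$ with zeros until there are $d$ of them, and let $\bar s$ be their mean. The sum is then at most $d$ times the value at $\bar s$.

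By (4), the hypothesis and AM–GM, $B\le\Lambda(\theta)(1-\bar s)^d$. Lemma 8.1 gives $G(B,\bar s)\le\theta^2$. So the value at $\bar s$ is at most $\theta/(1+\theta)$. □

Proof. [theorem 4.2]

In the coordinates $u=\operatorname{logit}m$, equation (4) shows that $h$ differs from the identity of $\mathbb R^n$ by a bounded map. Hence $h$ is proper and has degree 1. Consider the open convex set

$$\mathcal H=\Big\{v: e^{v_i}\prod_a\bar r_{ai}<\epsilon_c\text{ for all }i\Big\}.$$

By lemma 4.1, the Jacobian determinant is positive at every preimage of a point of $\mathcal H$. Each such point therefore has exactly one preimage, and $h^{-1}$ is smooth on $\mathcal H$. Since $\log w\in\mathcal H$, the fixed point is unique.

Iteration (6) is $u\leftarrow u-\alpha(h-\log w)$. For $\alpha\le1$ it preserves the compact box $\prod_i[\log w_i,\log\epsilon_i]$. There $F$ is smooth in $u$, with partial derivatives $V_i(h_i-\log w_i)$. For small $\alpha$, each step therefore lowers $F$ by at least a fixed positive multiple of $|h-\log w|^2$. So $h\to\log w$, and every limit point is the fixed point. □

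## 10 Appendix 3

Fix $\epsilon'\in(\epsilon,\epsilon_c)$, and take $\gamma$ from lemma 4.1 with $\Lambda(\theta)=\epsilon'$. The letter $K$ denotes constants that depend only on $d,k,\eta,\epsilon$ and may change from line to line. Each disease has at most $D=dk$ neighbors.

Put $t_0=1/(8D)$. For $t\in[t_0,1]$, let $\mathcal F(t)$ be the family of networks obtained from the given one in two steps:

1. Observe any set of diseases to be present.
2. Give each remaining disease any odds $w_i'\in[tw_i/2,\,tw_i]$.

The first step only lowers the numbers $z_a$. So all these networks have ε-support, leaks at least $\eta$, and girth at least $g$. In each of them, the conditional probability $p_i$ of $X_i=1$ given all other diseases satisfies

$$w_i/K\le p_i\le\min(Kw_i,\,4/5).\tag{10}$$

Marginals and conditional marginals obey the same bounds. We use the dual norms

$$\|x\|^2=\sum_iw_ix_i^2,\qquad\|m\|_*^2=\sum_im_i^2/w_i.$$

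Let $\nabla_if$ be the change in $f$ when $X_i$ goes from 0 to 1, and let $\mathcal E(f)=\sum_iE[X_i(\nabla_if)^2]$. A network *has Poincaré constant* $\Gamma$ if $\operatorname{Var}f\le\Gamma\,\mathcal E(f)$ for all $f$.

LEMMA **10.1** *In each of these networks the following hold.*

*(a) If $m$ and $m'$ obey the bounds (10), then*

$$|h_i(m)-h_i(m')|\le K\Big(\frac{|m_i-m_i'|}{w_i}+\sum_{j\sim i}|m_j-m_j'|\Big).$$

*(b) If $h_i(m)$ and $h_i(m')$ are at most $\log(w_i\epsilon'/\epsilon)$ for all $i$, then $\|m-m'\|_*\le K\|h(m)-h(m')\|$.*

Proof. (a) By (4), it suffices to bound the derivatives of $\log r_{ai}$ when all $m_j\le4/5$. The density of $b_a$ with respect to a product distribution lies in $[\eta,1/\eta]$. Comparing variances in both directions gives $C\succeq\eta^2I$. With $O=C-I$,

$$\frac{\partial\log r_{ai}}{\partial m_j}=\frac{(I-C^{-1})_{ij}}{\sqrt{V_iV_j}}=\frac{(O-OC^{-1}O)_{ij}}{\sqrt{V_iV_j}}.$$

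Lemma 9.1 gives $|O_{ij}|\le\sqrt{B_iB_j}\le25\sqrt{V_iV_j}$. So the derivative is at most $K$ in absolute value.

(b) The segment from $h(m)$ to $h(m')$ lies in $\mathcal H$. Along its preimage, $V_i\le e^{h_i}\eta^{-d}\le Kw_i$. Lemma 4.1 gives $0\prec H^{-1}\preceq K\operatorname{diag}(w)$. Integrate along the segment. □

Let $E_i$ denote conditional expectation given all diseases except $i$. Color the diseases with $D+1$ colors so that neighbors differ. Let $W$ be the product of all the $E_i$, taken one color class after another.

LEMMA **10.2** *Suppose a network in $\mathcal F(t)$ has Poincaré constant $\Gamma$. There is $\rho<1$, depending only on $\Gamma$ and $D$, such that the following hold for all $T\ge1$ and $R=T(D+1)$.*

*(a) $\operatorname{Var}(W^Tf)\le\rho^{2T}\operatorname{Var}f$.*

*(b) If $f$ depends only on a set $S$, then $W^Tf$ depends only on diseases within distance $R$ of $S$. Given the diseases outside that range, $f-W^Tf$ has conditional mean zero.*

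*(c) If $g>2R+5$, the true marginals $m$ satisfy $|h_i(m)-\log w_i'|\le K\rho^T$ for all $i$.*

Proof. (a) The detectability lemma [1] concerns orthogonal projections $Q_i$, each commuting with all but at most $D$ others. Suppose the nonzero eigenvalues of $\sum_iQ_i$ are at least $\delta$. The lemma states that $\prod_i(I-Q_i)$, in any order, has squared norm at most $(1+\delta/D^2)^{-1}$ on the orthogonal complement of the common kernel.

Take $Q_i=I-E_i$. These commute for non-neighbors, and their common kernel consists of the constants. Since $1-p_i\ge1/5$, we have $\sum_iE[(Q_if)^2]\ge\mathcal E(f)/5$. So we may take $\delta=1/(5\Gamma)$.

(b) Each color class enlarges the set on which a function depends by distance at most 1. Only operators $E_i$ with $i$ in that set change the function. Each of them preserves the conditional mean given the outside.

(c) Condition on all diseases farther than $R+2$ from $i$, and let $\tilde m$ be the conditional marginals. The remaining network is singly connected, and the findings of $i$ are unchanged. Belief propagation is exact on it, so $h_i(\tilde m)=\log w_i'$.

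For $j=i$ or $j\sim i$, the number $\tilde m_j$ is the conditional mean of $p_j$. By (b) it is also the conditional mean of $W^Tp_j$. So (a) and (10) give $E|\tilde m_j-m_j|\le Kw_j\rho^T$. Now apply lemma 10.1(a). □

In the next lemma it is essential that $K_0$ does not depend on $\Gamma$.

LEMMA **10.3 (Self-improvement)** *There is $K_0=K_0(d,k,\eta,\epsilon)$ such that for every $\Gamma\ge1$ there is $g_0$ with the following property. If $g\ge g_0$ and every network in $\mathcal F(t)$ has Poincaré constant $\Gamma$, then every network in $\mathcal F(t)$ satisfies $\operatorname{Var}(x\cdot X)\le K_0\|x\|^2$ for all $x$.*

Proof. Fix a network in $\mathcal F(t)$, with covariance matrix $\Sigma$. At the cost of a factor 2, we may treat separately vectors supported on $\{w_i\le1/\Gamma\}$ and on its complement.

*Step 1: very rare diseases.* Let $x$ be supported on $\{w_i\le1/\Gamma\}$. The variables $X_i-p_i$ are orthogonal for non-neighbors, so $\sum_ix_i(X_i-p_i)$ has variance at most $K\|x\|^2$. By the Poincaré inequality and (10),

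$$\operatorname{Var}\Big(\sum_ix_ip_i\Big)\le\Gamma K\sum_iw_i^2x_i^2\le K\|x\|^2.$$

This settles such $x$. Let $\psi$ be the maximum of $x^\top\Sigma x/\|x\|^2$ over vectors supported on $\{w_i>1/\Gamma\}$. It remains to prove $\psi\le K$.

*Step 2: a local approximation to $\Sigma$.* Put $\varphi_j=X_j-W^TX_j$ and $A_{ij}=E[X_i\varphi_j]$. Then $|A_{ij}|\le1$. By lemma 10.2(b), $A_{ij}=0$ when $i$ and $j$ are farther apart than $R$. By lemma 10.2(a),

$$|y^\top(\Sigma-A)x|=|\operatorname{Cov}(y\cdot X,\,W^T(x\cdot X))|\le K\Gamma\rho^T\|x\|\|y\|.$$

Fix $T$, depending on $\Gamma$, so that throughout $\mathcal F(t)$

$$|y^\top(\Sigma-A)x|\le\|x\|\|y\|.\tag{11}$$

Every ball of radius $R+1$ contains at most $N=(D+1)^{R+1}$ diseases.

*Step 3: a nearly flat test vector.* Take $x$ attaining $\psi$, with $\|x\|=1$, and put $M=e^{N\Gamma}$. For $v>0$, let $x^v$ keep the entries with $v\le|x_i|<Mv$ and set the others to zero. For nonzero $x_i,x_j$,

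$$\int_0^\infty x_i^vx_j^v\,\frac{dv}{v}=x_ix_j\Big(\log M-\big|\log|x_i/x_j|\big|\Big)_+.$$

Also $|x_ix_j|\cdot\big|\log|x_i/x_j|\big|\le(x_i^2+x_j^2)/2$ and $\sum_ix_i^2\le\Gamma$. Integrate against the measure $dv/(v\log M)$. Then $\|x^v\|^2$ has integral 1, and $(x^v)^\top Ax^v$ has integral at least $x^\top Ax-1$. Using (11) twice, some nonzero $x^v$ satisfies

$$(x^v)^\top\Sigma x^v\ge(\psi-3)\|x^v\|^2.$$

Split this vector into four parts, according to the sign of each entry and to whether $w_i'\ge tw_i/\sqrt2$. The variance of a sum of four terms is at most four times the sum of their variances. So one part has quotient at least $(\psi-3)/4$.

Rescale that part, reverse its sign if necessary, and rename it $x$. With $S$ its support, we obtain:

- $1/M\le|x_i|\le1$ on $S$, and hence $|S|\le\Gamma M^2\|x\|^2$.
- $x^\top\Sigma x\ge\frac14(\psi-3)\|x\|^2$.
- The network with odds $w_i'e^{ux_i}$ belongs to $\mathcal F(t)$ for $0\le u\le1/3$.

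The last property holds because $e^{1/3}<\sqrt2$. A subscript $u$ will refer to that network.

*Step 4: the variance persists under a small tilt.* We have $x^\top A_ux=E_u\Phi_u$, where

$$\Phi_u=\sum_{i,j\in S,\ \operatorname{dist}(i,j)\le R}x_ix_jX_i\varphi_{j,u}.$$

Tilting changes each $p_i$ by at most $u$, and $\varphi_j$ involves at most $TN$ operators $E_i$. Hence $|\Phi_u-\Phi_0|\le TN^2u|S|$.

The function $\Phi_0$ depends on at most $N|S|$ diseases, each of which occurs in at most $N^2$ terms. So $\mathcal E_u(\Phi_0)\le4N^5|S|$, and the Poincaré inequality gives

$$\Big|\frac{d}{du}E_u\Phi_0\Big|=|\operatorname{Cov}_u(\Phi_0,x\cdot X)|\le2\Gamma N^{5/2}|S|.$$

Put $u_0=1/\big(\Gamma M^2(TN^2+2\Gamma N^{5/2})\big)\le1/3$. For $u\le u_0$ we get $|x^\top(A_u-A_0)x|\le\|x\|^2$.

Let $\Delta m=\int_0^{u_0}\Sigma_ux\,du$ be the change in the true marginals between $u=0$ and $u=u_0$. By (11),

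$$x\cdot\Delta m\ge u_0\big(x^\top\Sigma x-3\|x\|^2\big).\tag{12}$$

*Step 5: IBP bounds the response.* The map $h$ does not depend on the odds, so it is the same for all $u$. Let $\Delta h$ be the difference of its values at the two vectors of true marginals.

By lemma 10.2(c), each of these values is within $\tau$ of the corresponding log odds in every coordinate, where $\tau\to0$ as $g\to\infty$ with $\Gamma$ fixed. Choose $g_0$ so that

$$\tau\le\log(\epsilon'/\epsilon),\qquad4\tau M\sqrt{N\Gamma}\le u_0.$$

Recall that $w_i\le4$. The part of $\Delta h$ within distance $R+1$ of $S$ thus has norm at most

$$u_0\|x\|+2\tau\sqrt{4N|S|}\le2u_0\|x\|.$$

Beyond distance $R$ from $S$, the vector $A_ux$ vanishes. By (11), the part of $\Delta m$ there has dual norm at most $u_0\|x\|$. By lemma 10.1(a), the part of $\Delta h$ beyond distance $R+1$ therefore has norm at most $Ku_0\|x\|$.

So $\|\Delta h\|\le Ku_0\|x\|$, and lemma 10.1(b) gives

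$$x\cdot\Delta m\le\|x\|\,\|\Delta m\|_*\le Ku_0\|x\|^2.$$

Comparing with (12), $x^\top\Sigma x\le K\|x\|^2$. By step 3, $\psi\le K$. None of the constants $K$ depended on $\Gamma$. □

Proof. [theorem 5.1]

*Small priors.* In $\mathcal F(t_0)$, all conditional odds are at most $4t_0=1/(2D)$. Consider the reversible chain in which a disease disappears at rate 1 and appears at a rate equal to its conditional odds. Its Dirichlet form is $\mathcal E$. In the standard coupling of two copies, each disagreement dies at rate at least 1 and creates others at total rate at most $1/2$. Expected Hamming distance contracts at rate $1/2$, so the spectral gap is at least $1/2$. These networks have Poincaré constant 2.

*Raising the priors.* We use the following theorem ([7]; see [5, Theorem 1.16]). Let $X$ have a positive distribution on $\{0,1\}^n$. Let $S$ contain each present disease independently with probability $1-\alpha$. Given $S$, the diseases in $S$ are present and all other odds are multiplied by $\alpha$. Suppose that for every $S$ and every $\alpha'\in[\alpha,1]$, the distribution of this form with multiplier $\alpha'$ has covariance at most $c(\alpha')$ times the diagonal matrix of its marginals. Then

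$$\operatorname{Var}f\le\exp\Big(\int_\alpha^1c(\alpha')\frac{d\alpha'}{\alpha'}\Big)\,E\operatorname{Var}(f\mid S).$$

Let $\chi(t)$ be the least number such that $\Sigma\preceq\chi(t)\operatorname{diag}(m)$ throughout $\mathcal F(t)$. By compactness it is finite and continuous in $t$. Apply the theorem to a network in $\mathcal F(t)$ with $\alpha=t_0/t$. The conditional distributions lie in $\mathcal F(t_0)$, and their forms $\mathcal E$ average to at most $\mathcal E(f)$. So every network in $\mathcal F(t)$ has Poincaré constant

$$Q(t)=2\exp\Big(\int_{t_0}^t\chi(t')\frac{dt'}{t'}\Big).$$

By (10), the conclusion of lemma 10.3 implies $\chi(t)\le\chi_0$ for a constant $\chi_0$ independent of $\Gamma$. Put $\Gamma=3t_0^{-\chi_0}$ and take the corresponding $g_0$.

Suppose the continuous function $Q$ first reaches $\Gamma$ at some $t_1\le1$. Then lemma 10.3 applies on all of $[t_0,t_1]$, so $Q(t_1)\le2t_0^{-\chi_0}<\Gamma$. This is a contradiction. Hence the original network has Poincaré constant $\Gamma$.

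*Conclusions.* The Gibbs sampler has Dirichlet form at least $\mathcal E/(5n)$, which proves (b).

For (a), use lemma 10.2(c) with the largest admissible $T$. The true marginals satisfy $|h_i(m)-\log w_i|\le Ke^{-cg}$, while $h(BEL)=\log w$. By Cauchy–Schwarz and lemma 10.1(b),

$$\sum_i|m_i-BEL_i|\le\Big(\sum_iw_i\Big)^{1/2}\|m-BEL\|_*\le Ke^{-cg}\sum_iw_i.$$

Since $w_i\le Km_i$, this is (a).

For (c), the state with no disease has probability at least $5^{-n}$. Started there, the sampler is within total variation $\delta$ of $\pi$ after $O(n(n+\log(1/\delta)))$ steps. By (10), averaging $p_i$ over samples estimates $\pi(X_i=1)$ to any relative error.

The probability of the evidence is an explicit product divided by $\pi(0,\dots,0)$. The latter is the product of the $n$ numbers $\pi(X_i=0\mid X_1=\dots=X_{i-1}=0)$. Each is at least $1/5$ and is a marginal in a subnetwork that satisfies the same hypotheses. Estimating each to relative error $O(\delta/n)$ gives the FPRAS. □

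## 11 Appendix 4

Proof. [theorem 6.1]

(a) Take a network in which every disease has exactly $d$ findings and every finding has exactly $k$ parents. Such networks exist with arbitrarily large girth. Set all $q_{ai}=0$, all leaks equal to $\eta$, and all $w_i=\epsilon\eta^d$, so that $\epsilon_i=\epsilon$.

Under the parallel schedule all $R_{ia}$ are equal. They start at $\epsilon\eta^{d-1}$ and follow the strictly decreasing map

$$f(R)=\epsilon\Big(\frac{\eta}{1-(1-\eta)(1+\eta R)^{-(k-1)}}\Big)^{d-1}.$$

As $\eta\to0$, the map $f$ converges in $C^1[0,\epsilon]$ to $\epsilon(1+(k-1)R)^{-(d-1)}$. The limit has slope below $-1$ at its fixed point exactly when $(k-1)\epsilon>\epsilon_c$. Fix $\eta$ so small that the same is true of $f$.

The starting value is not fixed and $f$ is injective, so the orbit never lands on the repelling fixed point. Its even and odd subsequences are monotone. They therefore converge to two distinct points, which form a 2-cycle.

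The same iterates give the exact root marginals on the regular tree when all boundary diseases are observed present. These marginals have different limits at even and odd depths.

(b) Take $k=2$, so that the diseases are the vertices of a $d$-regular graph and the findings are its edges. Choose the graph bipartite. Placing the two points of the 2-cycle on the two sides, in either order, gives two fixed points. At every disease their beliefs differ by the same $\delta_0>0$, which does not depend on the graph. One of them has average error at least $\delta_0/2$.

(c) For $k=2$, the weight (1) is a known constant times

$$\epsilon^{\#\{\text{present diseases}\}}\;\eta^{\#\{\text{edges with both ends present}\}}.$$

This is an antiferromagnetic two-spin system. By (a) it lies in the non-uniqueness region of the $d$-regular tree. Sly and Sun [15] prove that such a system has no FPRAS on $d$-regular graphs unless NP = RP.

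The restriction on girth is read from their construction rather than from their statement. Their instances are copies of one fixed gadget, joined by edges between terminals. The gadget is obtained from a large random regular bipartite graph by deleting a bounded number of random edges, whose ends become the terminals. The expansion and local convergence on which they rely persist after conditioning on girth at least $g$, an event of probability bounded away from zero. With high probability the terminals are also far apart. The resulting instances have girth at least $g$.

(d) Start from the hard instances of (c), with support $\epsilon^*>\epsilon_c$. Replace each disease by $\ell$ copies with the same findings. Give each copy odds $w$, where $(1+w)^\ell-1=\epsilon^*\eta^d$. Only the presence of at least one copy affects the findings, so the probability of the evidence is unchanged. The new network has fan-in $2\ell$ and support at most $\epsilon^*/\ell$. Take $\ell\ge\epsilon^*/\epsilon$. □
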